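\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}
\title[Order-optimal step-sizes for GAVE]{Order-optimal step-sizes in randomized iterative methods for generalized absolute value equations with a singular value gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much the choice of step-sizes can accelerate the randomized iterative method (RIM) for the equation $Ax-B|x|=b$. Suppose that the equation is solvable, the singular values of the possibly non-square matrix $A$ lie in $[\sigma,L]$, $\|B\|_2\le\beta<\sigma$, and the sketch is unbiased with variance parameter $\nu^2$. We construct periodic step-sizes with which RIM attains root-mean-square relative error $\varepsilon$, from every initial point, in
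$O\big(\frac{(L+\nu)(\sigma+\nu)}{\sigma^2-\beta^2}\log\frac1\varepsilon\big)$
iterations. The implied constant is absolute but large. For $L\ge2\sigma$, no nonnegative step-sizes have a better worst-case order, even if they are chosen with hindsight. Without sketching, the bound is linear in $L/\sigma$, whereas the Polyak step-size with fixed relaxation can require a quadratic number of iterations. Thus Chebyshev acceleration without momentum extends to an iteration that is nonlinear, nonsmooth, and not a gradient method. We also show that heavy-ball momentum removes the term $L\nu$ from the bound, up to a logarithmic factor.
\end{abstract}

\maketitle

\let\thefootnote\relax\footnotetext{Key words: absolute value equations, randomized iterative method, Chebyshev step-sizes, Polyak step-size, acceleration, lower bounds}
\let\thefootnote\relax\footnotetext{Mathematics subject classification (2020): 65H10, 68W20, 90C33, 90C60}

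\section{Introduction}

Given $A,B\in\R^{m\times n}$ and $b\in\R^m$, the generalized absolute value equation (GAVE) is
\begin{equation}\label{gave}
Ax-B|x|=b,
\end{equation}
where the absolute value is taken entrywise. It contains linear systems and linear complementarity problems as special cases~\cite{MM}; see \cite{Survey} for a survey.

Most solvers for \eqref{gave} require $m=n$. Exceptions include successive linearization~\cite{Man}, alternating projections~\cite{ACT}, and the randomized iterative method (RIM) of Xie, Qi and Han~\cite{XQH},
\begin{equation}\label{rim}
x^{k+1}=x^k-\alpha_kA^\top S_kS_k^\top(Ax^k-B|x^k|-b),
\end{equation}
in which the $S_k$ are random sketching matrices. Chen, Zhang, Han and Xie~\cite{CZHX} recently equipped RIM with the Polyak step-size. They observed faster convergence and a milder dependence on the condition number of $A$, but their convergence bound does not improve on the bound for constant step-sizes. Their work raises the question of how fast \eqref{rim} can be made through the choice of $\alpha_k$ alone.

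For linear systems without sketching, the answer is classical. Young's Chebyshev step-sizes~\cite{Young} give a square-root acceleration, and Lebedev and Finogenov~\cite{LF} found a stable order in which to take them. Agarwal, Goel and Zhang~\cite{AGZ} showed that this order amplifies perturbations by at most a power of the condition number. For nonlinear problems, however, Chebyshev step-sizes can diverge~\cite{AP3}. On smooth strongly convex functions, the silver step-sizes of Altschuler and Parrilo~\cite{AP1} reduce the exponent of the condition number from $1$ to about $0.79$. Their random step-sizes~\cite{AP2} reach $1/2$ on separable functions. Perturbed quadratics have also been treated by a three-term Chebyshev recurrence~\cite{EVVZ}, which is a form of momentum. These results do not cover \eqref{rim}. As \cite{CZHX} emphasizes, the objective function behind RIM changes at every step, and the mean update is in general neither smooth nor a gradient.

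In this paper, we answer the question up to absolute constants under a singular value gap. Assume that \eqref{gave} is solvable, the singular values of $A$ lie in $[\sigma,L]$, $\|B\|_2\le\beta<\sigma$, and the sketch is unbiased with variance parameter $\nu^2$ (Assumption~\ref{ass}). Put
\begin{equation}\label{K}
\Delta:=\sigma^2-\beta^2,\qquad \cK:=\frac{(L+\nu)(\sigma+\nu)}{\Delta}.
\end{equation}
A constant step-size reaches relative error $\varepsilon$ in $O((L+\nu)^2\Delta^{-1}\log\frac1\varepsilon)$ iterations. We prove the following.
\begin{enumerate}[label=(\roman*)]
\item A periodic sequence of positive step-sizes, depending only on $\sigma,L,\nu$, needs $O(\cK\log\frac1\varepsilon)$ iterations (Theorem~\ref{thm:main}). The bound is global, dimension-free, and valid for every $\beta<\sigma$.
\item If $L\ge2\sigma$, every choice of nonnegative step-sizes, adaptive or not, needs $\Omega(\cK\log\frac1\varepsilon)$ iterations in the worst case (Theorem~\ref{thm:lower}). For large $L/\sigma$, the Polyak step-size with fixed relaxation can need $\Omega(L^2\Delta^{-1}\log\frac1\varepsilon)$ iterations (Proposition~\ref{prop:polyak}).
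\item With heavy-ball momentum and a constant step-size, $O((L\sigma+\nu^2)\Delta^{-1}\log\frac{L}{\sigma\varepsilon})$ iterations suffice (Theorem~\ref{thm:hb}).
\end{enumerate}
The main result is (i). To our knowledge, it is the first acceleration of RIM by step-sizes when $B\ne0$. Its proof uses only the Lipschitz continuity of $x\mapsto B|x|$, so it also gives deterministic square-root acceleration of plain gradient descent on a class of nonquadratic, nonseparable functions (Remark~\ref{rem:gd}). The absolute constants in (i) are very large, and we make no claim about practical running times.

Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:main} constructs and analyzes the step-sizes. Section~\ref{sec:compare} contains the lower bounds and the comparison with momentum, and Section~\ref{sec:conclusion} concludes.

\section{Basic notations and preliminaries}\label{sec:prelim}

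\subsection{Basic notations}
We write $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. For random vectors we use
\[
\langle u,v\rangle:=\E[u^\top v],\qquad \|u\|:=\big(\E\|u\|_2^2\big)^{1/2}.
\]
Let $f$ be a function of a variable $\lambda$. Then $fu$ means $f(A^\top A)u$ if $u$ lies in the space $\R^n$ of unknowns, and $f(AA^\top)u$ if $u$ lies in the space $\R^m$ of residuals. With this convention $f$ commutes with $A$ and $A^\top$, and applying either matrix has the same effect on norms as multiplying by $\sqrt\lambda$. The letters $C$ and $c$ denote positive absolute constants, whose values may change from line to line.

A \emph{schedule} is a finite list of step-sizes $\alpha_0,\alpha_1,\dots$. Its \emph{time} is $T=\sum_k\alpha_k$, its \emph{partial polynomials} are $P_k=\prod_{i<k}(1-\alpha_i\lambda)$, and its \emph{polynomial} $P$ is the product over all steps.

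\subsection{Chebyshev step-sizes}
For $\psi\in[0,\pi/2]$ and $N$ a power of two, define a list of $N$ angles by concatenation:
\[
\Theta_1(\psi)=(\psi),\qquad \Theta_{2N}(\psi)=\Theta_N\Big(\frac{\pi-\psi}2\Big)\,\Theta_N\Big(\frac\psi2\Big).
\]
An angle $\phi>0$ stands for the step-size $\csc^2\phi$, and we put $\Gamma_\phi(\lambda)=1-\lambda\csc^2\phi$. Let $t_N$ be the polynomial with $t_N(\sin^2\vartheta)=\sin^2N\vartheta$. This is an ordering of Lebedev--Finogenov type, and bounds like the following appear in \cite{LF,AGZ}. We prove the version that we need.

\begin{lemma}\label{lem:cheb}
Let $\Theta_N(\psi)=(\phi_1,\dots,\phi_N)$ and $R_{N,\psi}=\prod_{i<N}\Gamma_{\phi_i}$. The following hold for $\lambda\in[0,1]$.
\begin{enumerate}[label=(\roman*)]
\item $\phi_N=\psi/N$, $\phi_i>0$ for $i<N$, and $\Theta_{NN'}(\psi)=\Theta_{N'}(\phi_1)\cdots\Theta_{N'}(\phi_N)$. If $\psi>0$, then $\prod_{i\le N}\Gamma_{\phi_i}=\Gamma_\psi\circ t_N$.
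\item $|\Gamma_{\phi_1}\cdots\Gamma_{\phi_j}|\le1$ and $|\Gamma_{\phi_i}\cdots\Gamma_{\phi_j}|\le N^3$ for $1\le i\le j<N$.
\item $|R_{N,\psi}|\le6/(1+N^2\lambda)$ and $(N^2-1)/3\le\sum_{i<N}\csc^2\phi_i\le N^2$.
\item $R_{N,0}$ is the Fej\'er kernel $t_N/(N^2\lambda)$. It takes values in $[0,1]$, and $R_{N,0}\le1/(1+N^2\lambda/\pi^2)$ if $N\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\psi'=(\pi-\psi)/2$, so that $1\le\csc^2\psi'\le2$. Part (i) follows by induction from $\Gamma_{\psi'}\Gamma_{\psi/2}=\Gamma_\psi\circ t_2$ and $t_2\circ t_N=t_{2N}$.

(ii) The product over the first half of $\Theta_{2N}(\psi)$ is $\Gamma_{\psi'}\circ t_N$, which is bounded by $1$. This gives the first bound by induction. Next, for $\psi>0$, the product over a terminal segment of $\Theta_N(\psi)$ is bounded by $N^3\csc^2\psi$. Indeed, a terminal segment of $\Theta_{2N}(\psi)$ either lies in the second half, or is a terminal segment of the first half followed by the whole second half. By induction, its product is bounded by $2N^3\csc^2(\psi/2)\le(2N)^3\csc^2\psi$.

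Now take a segment of $\Theta_{2N}(\psi)$ that omits the last entry. If it contains entry $N$, the two bounds just proved show that its product is bounded by $2N^3$. Otherwise it lies in one half and omits the last entry of that half, and induction applies.

(iii) By continuity we may assume $\psi>0$. If $N^2\lambda\le5$, the first bound follows from (ii). Otherwise, since $\sin^2(\psi/N)\le\frac52N^{-2}\sin^2\psi\le\lambda/2$,
\[
|R_{N,\psi}|=\frac{|1-t_N\csc^2\psi|}{\lambda\csc^2(\psi/N)-1}\le\frac{2\sin^2(\psi/N)}{\lambda\sin^2\psi}\le\frac5{N^2\lambda}\le\frac6{1+N^2\lambda}.
\]
By (i) and $t_N'(0)=N^2$, the step-sizes of the whole list $\Theta_N(\psi)$ sum to $N^2\csc^2\psi$. The first $N-1$ entries form whole lists of lengths $N/2,N/4,\dots,1$ whose arguments are at least $\pi/4$. This gives the bounds on the sum.

(iv) Letting $\psi\to0$ in $R_{N,\psi}=(\Gamma_\psi\circ t_N)/\Gamma_{\psi/N}$ gives the formula. The identity $N^2\csc^2N\vartheta=\sum_{i=0}^{N-1}\csc^2(\vartheta+i\pi/N)$ yields
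$1/R_{N,0}=1+\lambda\sum_{i=1}^{N-1}\csc^2(\vartheta+i\pi/N)$. If $N\ge2$, one of these angles is within $\pi/N$ of $\pi\mathbb Z$.
\end{proof}

\subsection{Randomized iterative method for GAVE}
Put $G(x)=B|x|+b$, $F(x)=Ax-G(x)$, and $r^k=F(x^k)$. The sketches $S_k$ are drawn independently from a distribution $\mathcal D$. Iteration \eqref{rim} is a stochastic gradient step for the changing objective $\frac12\E\|S^\top(Ax-G(x^k))\|_2^2$. We write it as
\begin{equation}\label{rim2}
x^{k+1}=x^k-\alpha_k(A^\top r^k+\xi^k),\qquad \xi^k:=A^\top(S_kS_k^\top-I)r^k .
\end{equation}
The step-size in \cite{XQH} is a constant multiple of $\|S_k^\top A\|_2^{-2}$. The Polyak step-size in \cite{CZHX} is
\begin{equation}\label{polyak}
\alpha_k=(2-\zeta)\frac{\|S_k^\top r^k\|_2^2}{\|A^\top S_kS_k^\top r^k\|_2^2},\qquad \zeta\in(0,2).
\end{equation}

\subsection{Useful assumptions and lemmas}

\begin{assumption}\label{ass}
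There are numbers $0\le\beta<\sigma\le L$ and $\nu\ge0$ such that:
\begin{enumerate}[label=(\roman*)]
\item \eqref{gave} is solvable, all $\min\{m,n\}$ singular values of $A$ lie in $[\sigma,L]$, and $\|B\|_2\le\beta$;
\item $\E[SS^\top]=I$, and $\E\|A^\top(SS^\top-I)r\|_2^2\le\nu^2\|r\|_2^2$ for every $r\in\R^m$.
\end{enumerate}
\end{assumption}

Thus $G$ is $\beta$-Lipschitz, $\xi^k$ has conditional mean zero given the past, and $\|\xi^k\|\le\nu\|r^k\|$.

\begin{example}\label{ex:rows}
For $S=I$ we can take $\nu=0$. Suppose instead that $A$ has no zero row and that $\ell$ rows are sampled independently with probabilities $p_i=\|A_{i,:}\|_2^2/\|A\|_F^2$. If $S$ has the corresponding columns $I_{:,i}/\sqrt{\ell p_i}$, we can take $\nu^2=\|A\|_F^2/\ell$. For $S\in\R^{m\times\ell}$ with independent centered Gaussian entries of variance $1/\ell$, we can take $\nu^2=2\|A\|_F^2/\ell$.
\end{example}

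\begin{example}
Let $S$ be bounded and let $H=\E[SS^\top]$ be positive definite. Replacing $(A,B,b,S)$ by $(H^{1/2}A,H^{1/2}B,H^{1/2}b,H^{-1/2}S)$ leaves \eqref{rim} unchanged and makes (ii) true for some $\nu$. If $S$ is first normalized by $\|S^\top A\|_2$ and $m\ge n$, the gap in (i) becomes the condition $\sigma_n(H^{1/2}A)>\|H^{1/2}B\|_2$ of \cite[Theorem 4.1(ii)]{XQH}.
\end{example}

\begin{lemma}\label{lem:sol}
Under Assumption~\ref{ass}, the affine space $x^0+\operatorname{Range}(A^\top)$ contains exactly one solution $x^*$ of \eqref{gave}. For $x$ in this space and $e=x-x^*$,
\begin{equation}\label{mono}
2F(x)^\top Ae\ge\|F(x)\|_2^2+\Delta\|e\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
If $m\ge n$, the space is $\R^n$. If $m<n$, the map $x\mapsto x^0+A^\dagger(G(x)-Ax^0)$ is a contraction, and its fixed point is a solution in the space. With $v=G(x)-G(x^*)$ we have $F(x)=Ae-v$, so
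$2F(x)^\top Ae=\|F(x)\|_2^2+\|Ae\|_2^2-\|v\|_2^2$.
Since $\|Ae\|_2\ge\sigma\|e\|_2$ and $\|v\|_2\le\beta\|e\|_2$, this gives \eqref{mono}, and hence uniqueness.
\end{proof}

All iterates lie in this space, and we write $e^k=x^k-x^*$. For $\alpha_k\equiv\alpha=1/(L^2+\nu^2)$, inequality \eqref{mono} gives $\|e^{k+1}\|^2\le(1-\alpha\Delta)\|e^k\|^2$. This is the bound for constant step-sizes quoted in the introduction.

\section{RIM with nested Chebyshev step-sizes for GAVE}\label{sec:main}

A Chebyshev schedule of length $N$ contains steps of size about $N^2$. It relies on cancellations in the spectral components with large $\lambda$, which the nonlinearity and the sketch disturb at every step. We therefore append short damping schedules at a sparse set of scales. Recursive alternation of long and short steps was used in \cite{KMS} for objectives with separated scales. Here the scales must be chosen so that all the damping together increases the length by only a constant factor.

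Let $N=2^p\ge4$, and choose $d$ with $d(d-1)/2<p\le d(d+1)/2$. Put
\[
q_s=2^s\quad(1\le s<d),\qquad q_d=2^{p-d(d-1)/2},\qquad N_s=q_sq_{s+1}\cdots q_d .
\]
Then $2\le q_s\le2^s$, $N_1=N$, and $N_{d+1}=1$. Let $\cC_{d+1}(\psi)$ be the empty schedule. For $s=d,\dots,1$, write $q=q_s$, $J=q+10\log_2q$, and $\Theta_q(\psi)=(\psi_1,\dots,\psi_q)$. Set $\psi_j=0$ for $q<j\le J$ and $a_j=\csc^2(\psi_j/N_{s+1})$ for $j<q$. Define
\begin{equation}\label{sched}
\cC_s(\psi)=\big(\cC_{s+1}(\psi_1),a_1,\dots,\cC_{s+1}(\psi_{q-1}),a_{q-1},\ \cC_{s+1}(\psi_q),\ \cC_{s+1}(\psi_{q+1}),\dots,\cC_{s+1}(\psi_J)\big).
\end{equation}
We call $\cC_{s+1}(\psi_j)$ the $j$-th \emph{block}. The last $10\log_2q$ blocks provide the damping. Note that $J\le6q$. In Algorithm~\ref{alg}, $K\ge1$ is an absolute constant that is fixed in the proof.

\begin{algorithm}[htpb]
\caption{RIM with nested Chebyshev step-sizes}\label{alg}
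\begin{algorithmic}
\Require $A,B,b$, the distribution $\mathcal D$, the bounds $\sigma,L,\nu$, and $x^0\in\R^n$.
\State 1: Let $N$ be the largest power of two not exceeding $4(L+\nu)/(\sigma+\nu)$.
\State 2: Divide every entry of $\cC_1(0)$ by $K^2(L+\nu)^2$.
\State 3: Perform one \emph{cycle}: apply \eqref{rim} with these step-sizes, in order.
\State 4: Repeat Step 3 until the required accuracy is reached.
\Ensure The iterate at the end of the last cycle.
\end{algorithmic}
\end{algorithm}

In \eqref{sched}, let $Q_j$ be the polynomial of the $j$-th block. Put $a_j=0$ for $j\ge q$, and $U_j=(1-a_j\lambda)Q_j$.

\begin{lemma}\label{lem:sched}
Let $\tau=N_s^2$. On $[0,1]$, the schedule $\cC_s(\psi)$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Its polynomial $P$, and each product $U_1\cdots U_j$ with $j\ge q$, is $R_{N_s,\psi}$ times a product of Fej\'er kernels. In particular, these polynomials are bounded by $6/(1+\tau\lambda)$.
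\item Its partial polynomials are bounded by $1$, and $|U_i\cdots U_j|\le q^3$ for $i\le j$.
\item Its step-sizes lie in $[1,\tau]$, its time satisfies $(\tau-1)/3\le T\le16\tau$, and its length is at most $CN_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use downward induction on $s$. By Lemma~\ref{lem:cheb}(i), deleting the damping blocks at all levels leaves the first $N_s-1$ steps of $\Theta_{N_s}(\psi)$. Each deleted block has argument $0$, so its polynomial is a product of Fej\'er kernels. This proves (i). For $j<q$, it follows that $U_j$ is $\Gamma_{\psi_j}\circ t_{N_{s+1}}$ times Fej\'er kernels, while $|U_j|\le1$ for $j\ge q$. Applying Lemma~\ref{lem:cheb}(ii) to $\Theta_q(\psi)$ gives (ii).

Lemma~\ref{lem:cheb}(iii) gives $\sum_ja_j\le\tau$ and the lower bound on $T$. Let $\omega_s$ be the supremum of $T/\tau$ over $\psi$. Then $\omega_{d+1}=0$ and $\omega_s\le1+(J/q^2)\omega_{s+1}$. For $s<d$, the ratio $J/q^2$ equals $3$ if $s=1$, equals $3/2$ if $s=2$, and is at most $3/5$ otherwise. Hence $\omega_s\le5/2$ for $s\ge3$, and $\omega_s\le16$ always. Finally, the length is at most the product of the values of $J$ at levels $s,\dots,d$, and so at most $6N_s\prod_{i\ge1}(1+10i2^{-i})$.
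\end{proof}

\subsection{Convergence analysis}

\begin{theorem}\label{thm:main}
There are absolute constants $K,C,c>0$ such that, under Assumption~\ref{ass}, a cycle of Algorithm~\ref{alg} has at most $C(L+\nu)/(\sigma+\nu)$ steps, and the iterate $x^k$ at the end of the $j$-th cycle satisfies
\[
\E\|x^k-x^*\|_2^2\le\Big(1-c\,\frac{\sigma^2-\beta^2}{(\sigma+\nu)^2}\Big)^j\|x^0-x^*\|_2^2 .
\]
In particular, for $0<\varepsilon\le1/4$, the bound $\E\|x^k-x^*\|_2^2\le\varepsilon^2\|x^0-x^*\|_2^2$ is reached with $k\le C\cK\log(1/\varepsilon)$.
\end{theorem}

For the proof, divide $A,B,b$, and with them $L,\sigma,\beta,\nu$, by $K(L+\nu)$. Then $\|A\|_2\le1$, a cycle uses the unscaled schedule $\cC_1(0)$, and
\[
\gamma:=N(\sigma+\nu)\le4/K .
\]
The constants $C$ and $c$ below do not depend on $K$ until $K$ is fixed at the end.

We first show that a cycle behaves almost as if $G$ were frozen. A \emph{run at level $s$} applies \eqref{rim2} with a schedule $\cC_s(\psi)$, starting from $x^0=\bar x+h$. Here the \emph{anchor} $\bar x$ and the \emph{offset} $h$ are square-integrable random vectors, jointly independent of the sketches used in the run. A superscript $+$ denotes a value at the end of the run. We write $\tau=N_s^2$ and $\bar r=F(\bar x)$.

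The \emph{frozen run} is given by $\hat x^0=x^0$, $\hat r^k=A\hat x^k-G(\bar x)$, and $\hat x^{k+1}=\hat x^k-\alpha_kA^\top\hat r^k$. Thus
\begin{equation}\label{frozen}
\hat r^0=\bar r+Ah,\qquad \hat r^k=P_k\hat r^0,\qquad \hat x^k-\bar x=P_kh-\frac{1-P_k}{\lambda}A^\top\bar r .
\end{equation}
With $\delta^k=x^k-\hat x^k$ and $w^k=G(x^k)-G(\bar x)$, we have $\delta^0=0$ and
\begin{equation}\label{dev}
r^k-\hat r^k=A\delta^k-w^k,\qquad \delta^{k+1}=(1-\alpha_k\lambda)\delta^k+\alpha_kA^\top w^k-\alpha_k\xi^k .
\end{equation}
Put $W=(\lambda+N^{-2})^{3/8}$, and define the \emph{size} of the run by
\[
\cN:=\tau^{7/8}\|W\bar r\|+\|(1+\tau\lambda)^{-1/8}h\| .
\]
Let $\gamma_s=\gamma(N_s/N)^{1/4}$. From $\tau\le N^2$ and $W\ge\max\{\lambda^{3/8},N^{-3/4}\}$ we obtain
\begin{gather}
\tau^{3/8}W\le(1+\tau\lambda)^{3/8},\qquad \tau^{7/8}W\sqrt\lambda\le(1+\tau\lambda)^{7/8},\qquad \min\{\tau,\lambda^{-1}\}\sqrt\lambda\le\tau^{7/8}W,\label{el1}\\
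(\beta+\nu)\sqrt\tau\le\gamma_s,\qquad \nu\tau\le\gamma_s\tau^{7/8}W,\label{el2}\\
\|(1+\tau\lambda)^{-1}\tau^{7/8}W\hat r^0\|\le\cN.\label{el3}
\end{gather}
We say that level $s$ is \emph{$(\theta,M)$-stable}, where $M\ge1$, if every run at level $s$ satisfies
\begin{gather}
\tau^{7/8}\|W(r^+-\hat r^+)\|\le\theta\cN,\label{H1}\\
\sum_k\alpha_k\|x^k-\bar x\|^2+\sum_k\alpha_k^2\|r^k-\bar r\|^2\le M^2\tau\cN^2 .\label{H2}
\end{gather}
The point of the next lemma is that, for small $\lambda$, the errors can be bounded without reference to $\theta$.

\begin{lemma}\label{lem:low}
Let level $s$ be $(\theta,M)$-stable, put $\chi=M\gamma_s$, and suppose that $\theta+\chi\le1/2$. Let $\Pi$ be the indicator function of $\{\tau\lambda\le2\}$. Then every run at level $s$ satisfies
\begin{enumerate}[label=(\roman*)]
\item $\nu^2\sum_k\alpha_k^2\|r^k\|^2\le C\chi^2\cN^2$, and $\|\Pi\delta^k\|\le C\chi\cN$ at every iterate, including the last;
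\item $\|x^+-\bar x\|\le C\cN$ and $\|\delta^+\|\le C(\theta+\chi)\cN$;
\item $\tau^{7/8}\|\Pi W(r^+-\hat r^+)\|\le C\chi\cN$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{H2}, \eqref{el2} and $T\le16\tau$,
\[
\nu\Big(\sum_k\alpha_k^2\|r^k\|^2\Big)^{1/2}\le\nu M\sqrt\tau\,\cN+\nu T\|\bar r\|\le C\chi\cN .
\]
If $\tau\lambda\le2$, all factors $1-\alpha_k\lambda$ lie in $[-1,1]$. These factors are deterministic, so the noise terms obtained by unrolling \eqref{dev} are mutually orthogonal. Therefore
\[
\|\Pi\delta^k\|\le\sqrt{2/\tau}\,\beta\sum_i\alpha_i\|x^i-\bar x\|+C\chi\cN\le\sqrt{2T}\,\beta M\cN+C\chi\cN\le C\chi\cN .
\]
This proves (i).

We have $|P|\le6/(1+\tau\lambda)$. Since $1-P=\lambda\sum_k\alpha_kP_k$, we also have $|1-P|/\lambda\le\min\{T,2/\lambda\}$. Hence \eqref{frozen} and \eqref{el1} give $\|\hat x^+-\bar x\|\le C\cN$. On $\{\tau\lambda>2\}$, \eqref{dev} gives $\delta^+=\lambda^{-1}A^\top(r^+-\hat r^++w^+)$. By \eqref{el1} and \eqref{H1},
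\[
\|(1-\Pi)\delta^+\|\le\theta\cN+\beta\sqrt\tau\,\|x^+-\bar x\|\le\theta\cN+\chi\|x^+-\bar x\| .
\]
Thus $\|x^+-\bar x\|\le C\cN+\frac12\|x^+-\bar x\|$, and (ii) follows. Finally, by \eqref{el1} and \eqref{dev}, the left side of (iii) is at most $C(\|\Pi\delta^+\|+\beta\sqrt\tau\|x^+-\bar x\|)\le C\chi\cN$.
\end{proof}

We now pass from one level to the next. It is essential that the coefficient of $\theta$ below does not depend on $q$, and that the coefficient of $M^2$ tends to zero as $q$ grows.

\begin{lemma}\label{lem:step}
There are absolute constants $c_0>0$ and $C_1\ge1$ with the following property. Let level $s+1$ be $(\theta,M)$-stable, and put $q=q_s$ and $\chi=M\gamma_{s+1}$. If $q^{10}(\theta+\chi)\le c_0$, then level $s$ is $(\tilde\theta,\tilde M)$-stable, where
\[
\tilde\theta=C_1(\theta+q^{10}\chi),\qquad \tilde M^2=C_1(q^{-1/2}M^2+q^5).
\]
\end{lemma}

\begin{proof}
Fix a run at level $s$. Put $\tau'=\tau/q^2$ and $V=(\tau')^{7/8}W$, and let $\Pi$ be the indicator function of $\{\tau'\lambda\le2\}$.

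We regard block $j$ as a run at level $s+1$ with anchor $\bar x_j$, offset $h_j$, and size $\cN_j$, defined as follows. Let $(\bar x_1,h_1)=(\bar x,h)$. Let $\bar x_{j+1}$ be the last point of block $j$, and let
\[
h_{j+1}=-a_j\big(A^\top F(\bar x_{j+1})+\xi_j\big)
\]
be the step taken after that block, where $\xi_j$ is its noise term. Thus $h_{j+1}=0$ for $j\ge q$. Define
\[
z_j=VF(\bar x_{j+1}),\qquad \hat z_j=Q_jU_{j-1}\cdots U_1V\hat r^0,\qquad u_j=z_j-\hat z_j .
\]
The left side of \eqref{H1} is $q^{7/4}\|u_J\|$.

\smallskip\noindent\textbf{Step 1. Propagation of errors.}
By $a_j\le q^2\tau'$ and \eqref{el2} at level $s+1$,
\begin{equation}\label{noise}
a_j\|\xi_j\|\le q^2\chi\|z_j\|\le q^2\chi\cN_{j+1}.
\end{equation}
For $j\ge2$, the frozen run of block $j$ starts from the residual $(1-a_{j-1}\lambda)F(\bar x_j)-a_{j-1}A\xi_{j-1}$. Hence
\begin{equation}\label{urec}
u_1=f_1,\qquad u_j=Q_j(1-a_{j-1}\lambda)u_{j-1}+f_j,
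\end{equation}
where $f_j$ is the vector $V(r^+-\hat r^+)$ of block $j$, minus $a_{j-1}Q_jVA\xi_{j-1}$ if $2\le j\le q$. We have $|Q_j|V\sqrt\lambda\le6$ by \eqref{el1}. So \eqref{H1}, \eqref{noise} and Lemma~\ref{lem:low}(iii) give
\[
\|f_j\|\le6q^2(\theta+\chi)\cN_j,\qquad \|\Pi f_j\|\le Cq^2\chi\cN_j,
\]
and also $\|f_j\|\le\theta\cN_j$ for $j>q$. For $i<j$, the coefficient of $f_i$ in $u_j$ is $Q_j(1-a_i\lambda)U_{i+1}\cdots U_{j-1}$. By Lemma~\ref{lem:sched}, it is bounded by $6\frac{1+\tau\lambda}{1+\tau'\lambda}q^3\le6q^5$. Since $J\le6q$,
\begin{equation}\label{ubound}
\|u_j\|\le Cq^8(\theta+\chi)\max_{i\le j}\cN_i,\qquad \|\Pi u_j\|\le Cq^8\chi\max_{i\le j}\cN_i .
\end{equation}

\smallskip\noindent\textbf{Step 2. Sizes of the blocks.}
We claim that
\begin{equation}\label{sizes}
\cN_j\le15q^{1/4}\cN\qquad(1\le j\le J).
\end{equation}
Clearly $\cN_1\le q^{1/4}\cN$, and \eqref{el3} for the first block gives $\|\hat z_j\|\le6\cN_1$. Put $E=a_jQ_jU_{j-1}\cdots U_1$. Then $|E|\le\tau$. Also $|\lambda E|\le2$, because $\lambda E$ is a difference of two partial polynomials. Now
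\[
-h_{j+1}=(EA^\top\bar r+\lambda Eh)+a_jA^\top V^{-1}u_j+a_j\xi_j .
\]
Multiply by $(1+\tau'\lambda)^{-1/8}$. By \eqref{el1}, the first term then has norm at most $2q^{1/4}\cN$. The second has norm at most $q^2\|u_j\|$, since $(1+\tau'\lambda)^{1/8}V\ge\tau'\sqrt\lambda$. The third has norm at most $\|z_j\|$ by \eqref{noise}. Therefore
\[
\cN_{j+1}\le2\|z_j\|+2q^{1/4}\cN+q^2\|u_j\|\le14q^{1/4}\cN+2q^2\|u_j\| .
\]
If $c_0$ is small enough, \eqref{sizes} follows from \eqref{ubound} by induction on $j$. Decreasing $c_0$ if necessary, we then have
\begin{equation}\label{ubound2}
q^{7/4}\|u_j\|\le Cq^{10}(\theta+\chi)\cN\le\cN,\qquad q^{7/4}\|\Pi u_j\|\le Cq^{10}\chi\cN .
\end{equation}

\smallskip\noindent\textbf{Step 3. Damping.}
For $j\ge q$, Lemma~\ref{lem:sched}(i) and \eqref{el3} give $q^{7/4}\|\hat z_j\|\le6\cN$. For $j>q$ we have $h_j=0$, and hence $q^{7/4}\cN_j=q^{7/4}\|z_{j-1}\|\le7\cN$. For these $j$ we also have $0\le Q_j\le1/(\tau'\lambda)\le1/2$ on $\{\tau'\lambda>2\}$. By \eqref{urec},
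\[
q^{7/4}\|(1-\Pi)u_j\|\le\tfrac12q^{7/4}\|(1-\Pi)u_{j-1}\|+7\theta\cN\qquad(q<j\le J).
\]
Since $2^{-(J-q)}=q^{-10}$, this and \eqref{ubound2} yield $q^{7/4}\|(1-\Pi)u_J\|\le C(\theta+\chi)\cN$. Adding the second bound in \eqref{ubound2} proves \eqref{H1} with $\tilde\theta$.

\smallskip\noindent\textbf{Step 4. The trajectory.}
By Lemma~\ref{lem:low}(ii), $\|\bar x_{j+1}-\bar x_j\|\le C\cN_j$, so $\|\bar x_j-\bar x\|\le Cq^{5/4}\cN$. We have $V\ge\sqrt{\tau'}$ on $\{\tau'\lambda>2\}$, and $\beta\sqrt{\tau'}\le1/2$. Splitting with $\Pi$ gives
\[
\sqrt{\tau'}\,\|F(\bar x_j)-\bar r\|\le2\|\bar x_j-\bar x\|+\cN_j+\cN_1\le Cq^{5/4}\cN\qquad(j\le J).
\]
Every step of the run either belongs to a block $j$ or is taken at an anchor $\bar x_j$. Apply \eqref{H2} to each block. The left side of \eqref{H2} for the whole run is then at most
\[
2M^2\tau'\sum_j\cN_j^2+2T\max_j\|\bar x_j-\bar x\|^2+2T^2\max_j\|F(\bar x_j)-\bar r\|^2\le C(q^{-1/2}M^2+q^5)\tau\cN^2. \qedhere
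\]
\end{proof}

\begin{lemma}\label{lem:stable}
If $\gamma$ is below a suitable absolute constant, then level $1$ is $(C\gamma,C)$-stable.
\end{lemma}

\begin{proof}
At level $d+1$ the schedule is empty, $\tau=1$, and $r^+-\hat r^+=G(\bar x)-G(\bar x+h)$. Since $W\le2^{3/8}$ and $\|h\|\le2^{1/8}\cN$, this level is stable with $\theta_{d+1}=2\gamma_{d+1}$ and $M_{d+1}=1$. Define
\[
M_s^2=C_1(q_s^{-1/2}M_{s+1}^2+q_s^5),\qquad \chi_s=M_s\gamma_s,\qquad \theta_s=C_1(\theta_{s+1}+q_s^{10}\chi_{s+1}).
\]
The numbers $\mu_s=32^{-s}M_s^2$ satisfy $\mu_d\le2C_1$ and $\mu_s\le32C_12^{-s/2}\mu_{s+1}+C_1$ for $s<d$. The coefficient of $\mu_{s+1}$ is at most $1/2$ except for a bounded number of $s$. So $\mu_s\le C$, and $M_s\le C6^s$.

For $0\le s\le d$ we have $N_{s+1}/N\le2^{-s(s-1)/2}$, and hence $\chi_{s+1}\le C\gamma6^s2^{-s(s-1)/8}$. Unrolling the recursion for $\theta_s$ gives
\[
2^{10s}(\theta_{s+1}+\chi_{s+1})\le C\gamma\sum_{i\ge0}(6\cdot2^{20}C_1)^i\,2^{-i(i-1)/8}\le C\gamma\qquad(0\le s\le d).
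\]
For small $\gamma$, Lemma~\ref{lem:step} therefore applies successively for $s=d,\dots,1$. The case $s=0$ of the last bound gives $\theta_1\le C\gamma$.
\end{proof}

Lemma~\ref{lem:stable} gives an error that is a small constant, whereas the relative gap $\Delta/\sigma^2$ may be arbitrarily small. To finish, we charge this error to a quantity that each cycle dissipates regardless of the gap.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider one cycle, and denote its possibly random starting point by $x^0$. Here $\tau=N^2\ge16$, $T\ge5$, and $\tau/4\le T\le16\tau$. Subscripts $\flat$ and $\sharp$ denote the spectral components with $T\lambda\le1/2$ and $T\lambda>1/2$, respectively. The former satisfy $\tau\lambda\le2$. Put $v^k=G(x^k)-G(x^*)$, so that $r^k=Ae^k-v^k$.

\smallskip\noindent\textbf{Step 1. The anchor.}
The map $x\mapsto x^0_\flat+\lambda^{-1}A^\top G(x)_\sharp$ has Lipschitz constant at most $\beta\sqrt{2T}$, which is at most $1/2$ for small $\gamma$. Its fixed point $\bar x$ is a Lipschitz function of $x^0$. We take it as the anchor and set $h=x^0-\bar x$. Then $\bar r_\sharp=0$ and $h_\flat=0$. With $\bar e=\bar x-x^*$ and $\bar v=G(\bar x)-G(x^*)$, we get $A\bar e_\sharp=\bar v_\sharp$, so $\|\bar e_\sharp\|\le\sqrt{2T}\|\bar v_\sharp\|$. Put
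\[
Y^2=\|e^0_\sharp\|^2+T\|\bar v_\sharp\|^2,\qquad D^2=Y^2+T\|\bar r\|^2 .
\]
Then $\|\bar e_\sharp\|+\|h\|\le CY$, and $\cN\le CD$ by \eqref{el1}. For a sequence $u=(u^k)$, write $[u]^2=\sum_k\alpha_k\|u^k\|^2$. Lemmas~\ref{lem:low} and~\ref{lem:stable} give
\begin{equation}\label{summary}
[x-\bar x]\le C\sqrt T D,\qquad [w]+\|\delta^+\|+\max_k\|\delta^k_\flat\|+\nu\Big(\sum_k\alpha_k^2\|r^k\|^2\Big)^{1/2}\le C\gamma D .
\end{equation}

\smallskip\noindent\textbf{Step 2. Large eigenvalues.}
We claim that
\begin{equation}\label{scalar}
P^2+\frac{(1-P)^2}{T\lambda}\le1-c\qquad\text{for }\frac1{2T}<\lambda\le1 .
\end{equation}
In this range $0\le P\le1-c$, by Lemmas~\ref{lem:sched}(i) and~\ref{lem:cheb}(iv). If $T\lambda\ge3/2$, the left side of \eqref{scalar} is at most $P+\frac23(1-P)\le1-c$.

Now let $T\lambda<3/2$. Since $P\ge0$ on $[0,1]$, every step-size greater than $1$ occurs an even number of times. Thus $\alpha_k\le T/2$ and $\alpha_k\lambda\le3/4$. It follows that $P\ge\exp(-2T\lambda)\ge\exp(-3)$. As $1-P\le T\lambda$, the left side of \eqref{scalar} is at most $1-P(1-P)\le1-c$. This proves the claim.

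By \eqref{frozen}, $(\hat x^+-x^*)_\sharp=Pe^0_\sharp+(1-P)\bar e_\sharp$. Apply the Cauchy--Schwarz inequality and \eqref{scalar} in each eigendirection, using $\|\bar v_\sharp\|=\|\sqrt\lambda\,\bar e_\sharp\|$. This shows that the squared norm of this vector is at most $(1-c)Y^2$. By \eqref{summary},
\begin{equation}\label{high}
\|e^+_\sharp\|^2\le\|e^0_\sharp\|^2+T\|\bar v_\sharp\|^2-cY^2+C\gamma D^2 .
\end{equation}

\smallskip\noindent\textbf{Step 3. Small eigenvalues.}
Since $e^k_\flat\in\operatorname{Range}(A^\top)$ and $\|v^k\|\le\beta\|e^k\|$,
\[
2\langle Ae^k_\flat,r^k_\flat\rangle=\|r^k_\flat\|^2+\|Ae^k_\flat\|^2-\|v^k_\flat\|^2\ge\|r^k_\flat\|^2+\Delta\|e^k\|^2+\|v^k_\sharp\|^2-\sigma^2\|e^k_\sharp\|^2 .
\]
Also $\alpha_k\|A^\top r^k_\flat\|^2\le\frac12\|r^k_\flat\|^2$. Expanding $\|e^{k+1}_\flat\|^2$ by \eqref{rim2} and summing over the cycle gives
\[
\|e^+_\flat\|^2\le\|e^0_\flat\|^2-\tfrac12[r_\flat]^2-\Delta[e]^2-[v_\sharp]^2+\sigma^2[e_\sharp]^2+\nu^2\sum_k\alpha_k^2\|r^k\|^2 .
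\]
We have $v^k=\bar v+w^k$ and $e^k=\bar e+(x^k-\bar x)$. Moreover, $r^k_\flat=P_k\bar r+A\delta^k_\flat-w^k_\flat$, where $P_k\ge1-T\lambda\ge1/2$. So \eqref{summary} and $\sigma\sqrt T\le4\gamma$ imply
\[
[v_\sharp]\ge\sqrt T\|\bar v_\sharp\|-C\gamma D,\qquad \sigma[e_\sharp]\le C\gamma D,\qquad [r_\flat]\ge\tfrac12\sqrt T\|\bar r\|-C\gamma D .
\]
Consequently,
\begin{equation}\label{low}
\|e^+_\flat\|^2\le\|e^0_\flat\|^2-T\|\bar v_\sharp\|^2-\tfrac18T\|\bar r\|^2-\Delta[e]^2+C\gamma D^2 .
\end{equation}

\smallskip\noindent\textbf{Step 4. Contraction.}
Add \eqref{high} and \eqref{low}. The terms $T\|\bar v_\sharp\|^2$ cancel. We now fix $K$ so large that all the previous smallness conditions hold, $\Delta T\le1$, and the terms $C\gamma D^2$ are absorbed. Then
\[
\|e^+\|^2\le\|e^0\|^2-cD^2-\Delta[e]^2 .
\]
On the other hand, $\sqrt T\|e^0\|\le[e]+[x-\bar x]+\sqrt T\|h\|\le[e]+C\sqrt TD$. Hence $\Delta T\|e^0\|^2\le2\Delta[e]^2+CD^2$, and
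\[
\|e^+\|^2\le(1-c\Delta N^2)\|e^0\|^2 .
\]
In the original units, $\Delta N^2$ becomes $\Delta N^2/(K^2(L+\nu)^2)\ge4\Delta/(K^2(\sigma+\nu)^2)$. Iterating over the cycles proves the convergence bound. The length of a cycle is bounded by Lemma~\ref{lem:sched}(iii).
\end{proof}

\begin{remark}
Consider the row sampling of Example~\ref{ex:rows}, with $\beta/\sigma<1$ fixed. Put $\kappa=L/\sigma$ and $\ell_0=\|A\|_F^2/L^2$. The bound for a constant step-size stays at order $\kappa^2\log(1/\varepsilon)$ once the block size $\ell$ exceeds $\ell_0$. The iteration bound of Theorem~\ref{thm:main} continues to fall like $\kappa^2\sqrt{\ell_0/\ell}\,\log(1/\varepsilon)$, until it reaches order $\kappa\log(1/\varepsilon)$.
\end{remark}

\begin{remark}\label{rem:gd}
The proof applies to any solvable equation $Ax=G(x)$ with $G$ a $\beta$-Lipschitz map. For example, let $f(x)=\frac12x^\top Qx+g(x)$, where $0\prec\mu I\preceq Q\preceq\Lambda I$ and $\nabla g$ is $\rho\mu$-Lipschitz with $\rho<1$. Take $A=Q^{1/2}$, $G=-Q^{-1/2}\nabla g$, and $S=I$. Then \eqref{rim2} is gradient descent on $f$. With predetermined step-sizes it reaches relative error $\varepsilon$, from any point, in $O\big((1-\rho)^{-1}\sqrt{\Lambda/\mu}\,\log(1/\varepsilon)\big)$ steps.
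\end{remark}

\section{Lower bounds and comparison with other methods}\label{sec:compare}

We return to the original scaling.

\subsection{Arbitrary step-sizes}
The following bound holds for all nonnegative step-sizes simultaneously. It therefore covers rules that depend on the sketches, the residuals, or even the solution.

\begin{theorem}\label{thm:lower}
Let $0\le\beta<\sigma$, $L\ge2\sigma$, $\nu\ge0$, $0<\varepsilon\le1/4$, and $1\le k<\frac1{70}\cK\log(1/\varepsilon)$. There are a square GAVE and a distribution $\mathcal D$ satisfying Assumption~\ref{ass}, and a point $x^0$, with the following property. With probability at least $0.99$, every choice of $\alpha_0,\dots,\alpha_{k-1}\ge0$ in \eqref{rim} gives $\|x^k-x^*\|_2>\varepsilon\|x^0-x^*\|_2$.
\end{theorem}

\begin{proof}
\textbf{Case 1: $\nu\le\sigma$.} We adapt the classical chain construction \cite[Section 2.1]{Nes}. Let $Z$ be the $n\times n$ lower shift matrix, and take
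\[
A=\tfrac{L+\sigma}2I-\tfrac{L-\sigma}2Z,\qquad B=\beta Z,\qquad b=\tfrac{L+\sigma}2(1,0,\dots,0)^\top,\qquad S=I,\qquad x^0=0 .
\]
Assumption~\ref{ass} holds, and $x^*_i=\rho^{i-1}$ with $\rho=1-2(\sigma-\beta)/(L+\sigma)\ge1/3$. By induction, $x^k$ is supported on its first $k$ coordinates. For large $n$ this gives $\|e^k\|_2^2\ge\frac12\rho^{2k}\|e^0\|_2^2$. If the relative error were at most $\varepsilon$, we would have $\rho^{2k}\le2\varepsilon^2\le\varepsilon$. Since $-\log\rho\le(1-\rho)/\rho\le6\Delta/(L\sigma)$ and $\cK\le4L\sigma/\Delta$, this gives $\cK\log(1/\varepsilon)\le48k$, a contradiction.

\smallskip\noindent\textbf{Case 2: $\nu>\sigma$.} Let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$, and let $\lambda_0,\dots,\lambda_k$ be its extreme points transplanted to $[\sigma^2,L^2]$. Let $l_i$ be the value at $-\nu^2$ of the $i$-th Lagrange basis polynomial for these points. The $l_i$ alternate in sign, so
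\[
\sum_i|l_i|=\mathcal T_k(1+2u)\le\exp(2k\sqrt u)\le\exp(4k\nu/L),\qquad u:=\frac{\sigma^2+\nu^2}{L^2-\sigma^2}.
\]
Put $p_i=|l_i|/\sum_j|l_j|$. We take $A$, $B$ and $S$ block diagonal, with two groups of blocks.

The first group consists of $k+1$ scalar blocks, with entries $\sqrt{\lambda_i}$ in $A$, $0$ in $B$, and $1$ in $S$. Their initial errors are $\sqrt{p_i}$.

The second group consists of $M$ blocks of order two, each with an initial error of norm $M^{-1/2}$. Identify $\R^2$ with $\mathbb C$. In each block, $A$ is multiplication by $\sigma$, and $B$ is multiplication by $\beta\exp(\mathrm i\phi)$, where $\cos\phi=\beta/\sigma$. The sketch is multiplication by $\sqrt X$, where $X\in\{0,1+\nu^2/\sigma^2\}$ has mean $1$ and is drawn independently for each block. The variance of $X$ is $\nu^2/\sigma^2$.

We choose $x^*=t(1,\dots,1)^\top$, with $t$ specified below, and $b=Ax^*-B|x^*|$. Then Assumption~\ref{ass} holds and $\|e^0\|_2^2=2$. During $k$ steps, a block of the second group sees one of $2^k$ sequences of values of $X$. Choose $M$ so large that, with probability at least $0.99$, the frequency of every sequence among the blocks is at least half its probability.

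On this event, suppose that some step-sizes give $\|e^k\|_2^2\le2\varepsilon^2$, and let $P$ be their polynomial. The first group gives $\sum_ip_iP(\lambda_i)^2\le1$. By Lagrange interpolation and the Cauchy--Schwarz inequality,
\begin{equation}\label{budget}
\prod_{j<k}(1+\alpha_j\nu^2)=P(-\nu^2)\le\exp(4k\nu/L).
\end{equation}
In particular, the step-sizes are bounded independently of $t$. While the iterates are positive, a step multiplies the error of a block of the second group by $1-\alpha_jX\sigma z$, where $z=\sigma-\beta\exp(\mathrm i\phi)$. So we can fix $t$ in advance such that \eqref{budget} forces $x^0,\dots,x^k$ to be positive. Since $\sigma\operatorname{Re}z=|z|^2=\Delta$,
\[
\varphi(\alpha):=\E|1-\alpha X\sigma z|^2=1-2\alpha\Delta+\alpha^2(\sigma^2+\nu^2)\Delta .
\]
The second group gives $\frac12\prod_j\varphi(\alpha_j)\le2\varepsilon^2$, and thus $\prod_j\varphi(\alpha_j)\le\varepsilon$.

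We have $\varphi\ge1-\Delta/(\sigma^2+\nu^2)\ge1/2$, and $\varphi(\alpha)\ge1$ if $\alpha\nu^2\ge2$. Using $y\le2\log(1+y)$ for $y\in[0,2]$, we obtain
\[
-\log\varphi(\alpha)\le2\max\{1-\varphi(\alpha),0\}\le\frac{\Delta}{\nu^2}\min\{2,\ 8\log(1+\alpha\nu^2)\}.
\]
With \eqref{budget}, this yields $\log(1/\varepsilon)\le k\Delta\min\{2/\nu^2,32/(L\nu)\}$. Since $\cK\le2(L\nu+\nu^2)/\Delta$, we get $\cK\log(1/\varepsilon)\le68k$, again a contradiction.
\end{proof}

Case 1 uses only that $x^{j+1}\in x^0+\operatorname{span}\{A^\top r^0,\dots,A^\top r^j\}$. For $\nu\le\sigma$, Algorithm~\ref{alg} is therefore order-optimal also among methods that combine the directions of RIM with momentum or longer memory.

\subsection{The Polyak step-size}
He, Gao, Jiang, Udell and Zhang~\cite{HGJUZ} showed that the Polyak step-size can remain constant along a trajectory on a quadratic. The same device applies to \eqref{polyak}.

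\begin{proposition}\label{prop:polyak}
Let $\zeta\in(0,2)$, $0\le\beta<\sigma$, and $L^2/\sigma^2\ge2/\min\{\zeta,2-\zeta\}$. There are a $2\times2$ GAVE satisfying Assumption~\ref{ass} with $S=I$, and a point $x^0\ne x^*$, for which the step-size \eqref{polyak} gives
$\|x^k-x^*\|_2\ge(1-2\Delta/L^2)^k\|x^0-x^*\|_2$ for all $k$.
\end{proposition}

\begin{proof}
Take $A=\operatorname{diag}(\sigma,L)$, $B=\operatorname{diag}(\beta,0)$, $x^*=(2,2)^\top$, and $\|e^0\|_2=1$. Put $\mu=\sigma(\sigma-\beta)\le\Delta$. In the positive quadrant, $A^\top F(x)=\operatorname{diag}(\mu,L^2)(x-x^*)$. As the direction of $e^0$ varies, the quotient in \eqref{polyak} takes every value in $[L^{-2},\sigma^{-2}]$. By the hypothesis on $L/\sigma$, we can choose $e^0$ so that $\alpha_0=2/(L^2+\mu)$. This step multiplies the two coordinates of the error by $\pm(L^2-\mu)/(L^2+\mu)$. The quotient is unchanged and the iterate stays positive, so every later step does the same.
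\end{proof}

\subsection{Heavy-ball momentum}
The authors of \cite{CZHX} ask whether momentum can be added to their method without losing convergence. We answer the corresponding question for a constant step-size and Polyak's heavy-ball momentum~\cite{Pol}. For linear problems, mini-batch acceleration by momentum is studied in \cite{BCW,GD}.

\begin{theorem}\label{thm:hb}
Under Assumption~\ref{ass}, let $\alpha=1/(144(L^2+\nu^2))$, $\eta=2\sigma\sqrt\alpha+8\alpha\nu^2$, $x^{-1}=x^0$, and
\[
x^{k+1}=x^k-\frac{\alpha}{1+\eta}A^\top S_kS_k^\top r^k+\frac{1-\eta}{1+\eta}(x^k-x^{k-1}).
\]
Then $\eta/\alpha\le C(L\sigma+\nu^2)$, and
\[
\E\|x^k-x^*\|_2^2\le\frac{8L^2}{\sigma^2}\Big(1-\frac{\alpha\Delta}{9\eta}\Big)^k\|x^0-x^*\|_2^2 .
\]
\end{theorem}

\begin{proof}
The first claim follows from $\eta/\alpha=24\sigma\sqrt{L^2+\nu^2}+8\nu^2$. Note that $\eta\le1/4$. With $p^k=x^k-x^{k-1}$ and $y^k=p^{k+1}+p^k$, the iteration reads
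\begin{equation}\label{hb}
p^{k+1}-p^k+\eta y^k=-\alpha(A^\top r^k+\xi^k).
\end{equation}
Define
\[
X_k=\|p^k\|^2+\alpha\langle r^k,r^{k-1}\rangle,\qquad Y_k=\tfrac12(\|e^k\|^2-\|e^{k-1}\|^2)+\eta\langle e^k,e^{k-1}\rangle .
\]
We have $\|Ay^k-(r^{k+1}-r^{k-1})\|\le\beta\|y^k\|$ and $-\langle\xi^k,y^k\rangle=\frac\alpha{1+\eta}\|\xi^k\|^2$. Taking the inner product of \eqref{hb} with $y^k$ therefore gives
\[
X_{k+1}-X_k\le-\eta\|y^k\|^2+\alpha\beta\|r^k\|\|y^k\|+\alpha^2\nu^2\|r^k\|^2\le-\tfrac\eta2\|y^k\|^2+\tfrac{\eta\alpha}4\|r^k\|^2 .
\]
Taking the inner product with $e^k$ and using \eqref{mono} gives
\[
Y_{k+1}-Y_k\le\tfrac12(\|p^{k+1}\|^2+\|p^k\|^2)-\tfrac\alpha2\|r^k\|^2-\tfrac{\alpha\Delta}2\|e^k\|^2 .
\]
By the parallelogram law and \eqref{hb}, $2(\|p^{k+1}\|^2+\|p^k\|^2)\le\frac98\|y^k\|^2+\frac\alpha{72}\|r^k\|^2$. Put $V_k=X_k+\eta Y_k$ and $Z_k=\|p^k\|^2+\alpha\|r^k\|^2+\eta^2\|e^k\|^2$. The last three inequalities and $\alpha\Delta\le\eta^2$ imply
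\[
V_{k+1}-V_k\le-\frac\eta5\big(\|p^k\|^2+\alpha\|r^k\|^2+\alpha\Delta\|e^k\|^2\big)\le-\frac{\alpha\Delta}{5\eta}Z_k .
\]
Since $F$ is $2L$-Lipschitz,
\[
|V_k-Z_k|\le2\alpha L\|r^k\|\|p^k\|+\eta\|e^k\|\|p^k\|+\tfrac\eta2\|p^k\|^2\le\tfrac34Z_k .
\]
Hence $V_{k+1}\le(1-\frac{\alpha\Delta}{9\eta})V_k$. The result follows from $\eta^2\|e^k\|^2\le4V_k$ and $V_0=Z_0\le\eta^2(1+L^2/\sigma^2)\|e^0\|^2$.
\end{proof}

Thus, when $\sigma\ll\nu\ll L$ and $\varepsilon\le\sigma/L$, momentum has a strictly better worst-case order than every rule for nonnegative step-sizes.

\section{Conclusion}\label{sec:conclusion}

Under Assumption~\ref{ass} with $L\ge2\sigma$, the best worst-case iteration count that nonnegative step-sizes can give RIM has order
\[
\frac{(L+\nu)(\sigma+\nu)}{\sigma^2-\beta^2}\log\frac1\varepsilon .
\]
A predetermined periodic schedule attains this order, although the objective changes at every step. The Polyak step-size with fixed relaxation does not attain it in general.

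Three questions remain open here. The first is whether a simpler schedule achieves the same order with moderate constants. The second is whether an adaptive rule achieves it without knowledge of $\sigma$, $L$ and $\nu$. The third is whether negative step-sizes, which Theorem~\ref{thm:lower} excludes, can remove the term $L\nu$.

\end{document}
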